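# Size distortion of the likelihood ratio test for regime switching in Gaussian mixture autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood ratio test of a linear Gaussian autoregression against a two-regime Gaussian mixture autoregressive model has been found to reject too often in simulations. This paper shows that overrejection is a property of the exactly computed test and determines its asymptotic magnitude. The regime parameters are confined to a compact set, and the weight parameter to a fixed compact subset of $(0,1)$ other than $\{1/2\}$. At every interior null parameter value and every level below $1/2$, the test with asymptotic critical values is oversized by a term of exact order $T^{-1/4}$ if the regimes share an intercept, and of exact order $T^{-1/8}$ if they do not. The coefficients are given as Gaussian expectations. Autoregressive order zero yields a closed-form expansion for the classical two-component normal mixture. The parametric bootstrap reduces the error in both models to $O(T^{-1/2+\epsilon})$ for every $\epsilon>0$.

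## 1 Introduction

Before a regime switching model is put to use, one would like to know whether a linear autoregression describes the data equally well. The likelihood ratio (LR) statistic for this hypothesis has a nonstandard limit, and much effort has gone into finding it. Far less is known about how accurately the limit describes the statistic.

For observation-dependent switching, Meitz and Saikkonen (2017) derived the limit in the Gaussian mixture autoregressive (GMAR) model of Kalliovirta, Meitz, and Saikkonen (2015), assuming a common intercept. In their simulations the test was oversized at all sample sizes and parameter values considered. They mentioned the numerical minimization over a cone as one possible cause. They also left regime-specific intercepts for future work and noted that the validity of the bootstrap was unclear.

Related limit theory is available for independent observations. Rotnitzky et al. (2000) study singular information matrices and show that a higher-order term can determine the sign of the estimator. Chen and Li (2009) and Kasahara and Shimotsu (2015, 2019) obtain limits for normal mixtures. Mitchell, Allman, and Rhodes (2019) propose retaining the shape of a singular model in the Gaussian approximation instead of passing to its tangent cone. The bootstrap for mixtures goes back to McLachlan (1987), and consistency results are given by Gu, Koenker, and Volgushev (2018), Kasahara and Shimotsu (2019), and Tuvaandorj (2026). These are first-order results. A refinement exists for a mixture of two known densities (doi:10.1081/STA-100002267), but we know of no second-order expansion of the size of a mixture LR test with singular information.

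In this paper we ask whether the GMAR test would still overreject if it were computed without error, and by how much. The answer turns on the weight parameter. It drops out of the limit distribution, but it is present in the next term of the likelihood. That term changes sign when the difference between the regimes is reversed, so maximization can always exploit it. The result is a systematic upward shift of the statistic.

Throughout, the null model is a stationary Gaussian autoregression, the parameter spaces are compact, and the weight parameter is bounded away from zero and one. We make three contributions. (1) We expand the null rejection probability to second order. Unless the weight is fixed at $1/2$, the second term is strictly positive, of order $T^{-1/4}$ with a common intercept and $T^{-1/8}$ with free intercepts. The first-order limit with free intercepts is a by-product and has the two-cone form found by Kasahara and Shimotsu (2019). (2) With a common intercept and a symmetric interval of weights, we show that spurious rejections come with an estimated weight near an endpoint of the interval. (3) We show that critical values simulated from the limit leave the distortion intact, whereas the parametric bootstrap has error $O(T^{-1/2+\epsilon})$. Unlike the usual argument for bootstrap refinements (Beran, 1988), ours does not need a pivotal limit.

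Section 2 describes the models, Section 3 derives the expansion, Section 4 treats critical values, and Section 5 concludes. The proofs are in Appendices A–C.

We write $b_+=\max(b,0)$ and $b_-=\max(-b,0)$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is a fixed norm on the coefficients of a polynomial. The notation $X_T=O_\prec(b_T)$ means that $P(|X_T|>T^\epsilon b_T)=O(T^{-k})$ for all $\epsilon,k>0$. Constants $C$ may change from line to line.

## 2 Gaussian mixture autoregressive models

### 2.1 General formulation

Fix $p\ge0$, and set $\boldsymbol y_{t-1}=(y_{t-1},\dots,y_{t-p})$ and $Y_t=(y_t,\boldsymbol y_{t-1})$. A stationary Gaussian AR($p$) process is determined by its mean $\mu$ and the positive definite Toeplitz covariance matrix $\Gamma$ of $Y_t$. By the Yule–Walker equations, $(\mu,\Gamma)$ is in smooth one-to-one correspondence with the usual parameters $(\phi_0,\phi_1,\dots,\phi_p,\sigma^2)$.

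We identify the parameter with the cumulant generating function of $Y_t$,
$$\theta(s)=\mu x+\tfrac12s'\Gamma s,\qquad x=\mathbf 1's,\quad s\in\mathbb R^{p+1}.$$
Thus $\theta$ belongs to the $(p+2)$-dimensional space $\mathcal T=\mathbb Rx\oplus\mathcal U$, where $\mathcal U$ consists of the quadratic forms with symmetric Toeplitz matrices. Note that $x^2\in\mathcal U$.

Let $\mathsf n(\cdot;\theta)$ and $\mathsf n_p(\cdot;\theta)$ be the densities of $Y_t$ and $\boldsymbol y_{t-1}$. The GMAR model draws $y_t$ from one of two autoregressions $\theta_1,\theta_2$, with probabilities proportional to $\alpha\mathsf n_p(\boldsymbol y_{t-1};\theta_1)$ and $(1-\alpha)\mathsf n_p(\boldsymbol y_{t-1};\theta_2)$. Its conditional density is therefore
$$f_t(\alpha,\theta_1,\theta_2)=\frac{\alpha\mathsf n(Y_t;\theta_1)+(1-\alpha)\mathsf n(Y_t;\theta_2)}{\alpha\mathsf n_p(\boldsymbol y_{t-1};\theta_1)+(1-\alpha)\mathsf n_p(\boldsymbol y_{t-1};\theta_2)}.\tag{1}$$

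### 2.2 Two particular examples

**Common intercept (model C).** The regimes satisfy $\phi_0(\theta_1)=\phi_0(\theta_2)$. This is the GMAR model tested by Meitz and Saikkonen (2017).

**Free intercepts (model F).** No restriction links the regimes. For $p=0$ the denominator of (1) equals one, and the model is the two-component normal mixture with unknown means and variances.

## 3 Size of the test

### 3.1 The null hypothesis and the LR test statistic

**Assumption 1.**

(i) The sample $y_{1-p},\dots,y_T$ comes from a stationary Gaussian AR($p$) process. Its parameter $\theta^*$ is an interior point of a compact subset $\Theta$ of the stationarity region.

(ii) The regime parameters range over $\Theta$, and $\alpha$ ranges over a fixed nonempty compact set $A\subset(0,1)$.

Let $L_T=\sum_{t=1}^T\log f_t$, and let $L_T^0(\theta)$ be its value at $\theta_1=\theta_2=\theta$. The test statistic is
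$$LR_T=2\Big[\max L_T(\alpha,\theta_1,\theta_2)-\max_{\theta\in\Theta}L_T^0(\theta)\Big],$$
with the first maximum taken over model C or model F.

### 3.2 Reparameterized model

Let $\xi$ take the values $\xi_1=\sqrt{(1-\alpha)/\alpha}$ and $\xi_2=-\sqrt{\alpha/(1-\alpha)}$ with probabilities $\alpha$ and $1-\alpha$. It has mean zero, variance one, and skewness
$$\kappa=\xi_1+\xi_2=\frac{1-2\alpha}{\sqrt{\alpha(1-\alpha)}}.$$
Set $\bar\kappa=\max_{\alpha\in A}|\kappa|$, which is positive unless $A=\{1/2\}$. Since $\xi^2=\kappa\xi+1$, the cumulant generating function of $\xi$ is
$$\psi(w)=\frac{w^2}2+\frac{\kappa w^3}6+\frac{(\kappa^2-2)w^4}{24}+\frac{\kappa(\kappa^2-8)w^5}{120}+\cdots.$$

For each $\alpha$, define $(\pi,\delta,u)\in\mathcal T\times\mathbb R\times\mathcal U$ by the one-to-one transformation
$$\theta_j=\theta^*+\pi-\tfrac12\delta^2x^2+\xi_jw,\qquad w=\delta x+u-\tfrac16\kappa\delta^2x^2.\tag{2}$$
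This is the reparameterization of Kasahara and Shimotsu (2015, 2019), adapted to Toeplitz matrices. We measure distance from the truth by
$$\rho=\|\pi\|+\rho_0,\qquad \rho_0=|\delta|\|u\|+\|u\|^2+\delta^4.$$

The numerator of (1) has cumulant generating function $\theta^*+\pi+\psi(w)-\delta^2x^2/2$. Let $q=q(\delta,u,\kappa)$ be the part of $\psi(w)-\delta^2x^2/2$ of degree at most seven in $s$. Substitution gives
$$q=\delta xu+\Big(\frac{u^2}2+\frac{\kappa\delta^2x^2u}3-\frac{(\kappa^2+3)\delta^4x^4}{36}\Big)-\frac{\kappa(\kappa^2+2)\delta^5x^5}{180}+O(\rho_0^{3/2}).\tag{3}$$
The first term and the bracket are the complete terms of degrees three and four. The remainder consists of the $\delta u^2$ and $\delta^3u$ terms and those of degrees six and seven.

In model C, the intercept restriction can be solved near the truth as $\delta=\delta(u,\kappa,\theta^*+\pi)$. Appendix B shows that, at $\pi=0$,
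$$\delta=l_1(u)+\kappa l_2(u)+O(\|u\|^3),\tag{4}$$
where $l_1$ is linear, $l_2$ is quadratic, and neither depends on $\kappa$.

### 3.3 Quadratic expansion of the log-likelihood function

Write the true model as $a'Y_t=\phi_0+\sigma\varepsilon_t$, where $a=(1,-\phi_1,\dots,-\phi_p)$. Standardize $\boldsymbol y_{t-1}$ using its mean and the symmetric square root of its covariance matrix. Consider all products of normalized Hermite polynomials in $\varepsilon_t$ and the standardized lags that have positive degree in $\varepsilon_t$ and total degree at most seven. These products are orthonormal martingale differences.

Sum each product over $t$ and divide by $T^{1/2}$. Collect the $p+2$ sums of degrees one and two in $S_T$, and those of degrees three to seven in $Z_T\in\mathbb R^d$. Let $Z\sim N(0,I_d)$.

For a polynomial $Q(s)$, set
$$H_Q(Y)=\frac{Q(-\partial)\mathsf n(Y;\theta^*)}{\mathsf n(Y;\theta^*)},\qquad h_Q(Y_t)=H_Q(Y_t)-E[H_Q(Y_t)\mid\boldsymbol y_{t-1}].$$
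If $Q$ has degree at most seven, $h_Q$ is a linear combination of the Hermite products. Denote its coefficient vector by $JQ$. The linear map $J$ depends smoothly on $\theta^*$ and sends homogeneous polynomials of degree $k$ into the block of coordinates of degree $k$. Inside $\langle\cdot,\cdot\rangle$ and $|\cdot|$ we write $Q$ for $JQ$, so that $|Q|^2=Eh_Q^2$.

**Lemma 1.** *Suppose Assumption 1 holds.*

*(i) If $Q$ is a product of nonzero elements of $\mathcal T$ and has degree at most seven, then $|Q|>0$.*

*(ii) $|u^2+\tau x^4|>0$ for all $u\in\mathcal U$ and $\tau>0$.*

*(iii) For sufficiently small $\rho$, $C^{-1}\rho\le|\pi+q|\le C\rho$.*

Let $V\subset\mathbb R^d$ be the set of vectors $Jq$ with $\alpha\in A$ and $(\delta,u)$ in a small fixed closed neighborhood of zero. In model C we take $\delta=\delta(u,\kappa,\theta^*)$ and let $u$ range over such a neighborhood. Define
$$\Psi(z)=\max_{v\in V}\{2\langle z,v\rangle-|v|^2\},\qquad \Lambda_T(z)=T\Psi(T^{-1/2}z),\qquad F_T(c)=P(\Lambda_T(Z)\le c).$$
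The function $\Psi$ is convex and nonnegative, with $\Psi(0)=0$.

**Lemma 2.** *Suppose Assumption 1 holds. Uniformly over $\alpha\in A$ and $\rho\le T^{-1/8}$,*
$$2[L_T-L_T^0(\theta^*)]=2T^{1/2}\langle S_T,\pi\rangle-T|\pi|^2+2T^{1/2}\langle Z_T,q\rangle-T|q|^2+O_\prec(T^{1/2}\rho^2+T\rho^3).\tag{5}$$
*The maximum likelihood (ML) estimators in the null model and in models C and F have $\rho=O_\prec(T^{-1/2})$. Moreover,*
$$LR_T=\Lambda_T(Z_T)+O_\prec(T^{-1/2}).$$

**Lemma 3.** *Suppose Assumption 1 holds and $c_0,\epsilon>0$. Then $F_T$ is Lipschitz on $[c_0,\infty)$, with a constant independent of $T$, and*
$$\sup_{c\ge c_0}|P(LR_T\le c)-F_T(c)|=O(T^{-1/2+\epsilon}).$$

The bounds in Lemmas 1–3 hold uniformly when the true value ranges over a small closed ball around $\theta^*$.

### 3.4 Asymptotic analysis of the quadratic expansion

By Lemma 3, the first-order theory can be in error by more than $T^{-1/2+\epsilon}$ only because it replaces $V$ by a cone. We now quantify this replacement by means of two functions $\lambda$ and $W$ and an exponent $\beta$.

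**Common intercept (continued).** Set $\beta=1/2$ and
$$q_2(u)=l_1(u)xu+\tfrac12u^2,$$
$$q_3(u)=l_2(u)xu+\tfrac13l_1(u)^2x^2u+\tfrac12l_1(u)xu^2+\tfrac16u^3.$$
Define
$$\lambda(z)=\max_{u\in\mathcal U}\{2\langle z,q_2(u)\rangle-|q_2(u)|^2\},\qquad W(z)=2\bar\kappa\max_{\hat u}|\langle z-q_2(\hat u),q_3(\hat u)\rangle|,\tag{6}$$
where $\hat u$ ranges over the maximizers in the definition of $\lambda(z)$.

**Free intercepts (continued).** Set $\beta=1/4$ and $\lambda=\max(\lambda_1,\lambda_2)$, where
$$\lambda_1(z)=\max_{u\in\mathcal U\setminus\{0\}}\Big\{\frac{\langle z,xu\rangle^2}{|xu|^2}+\frac{\langle z,u^2\rangle_+^2}{|u^2|^2}\Big\},\qquad \lambda_2(z)=|x\hat v|^2+\hat\tau^2|x^4|^2.$$
Here $J(x\hat v)$, with $\hat v\in\mathcal U$, is the projection of $z$ on $J(x\mathcal U)$, and $\hat\tau=\langle z,x^4\rangle_-/|x^4|^2$. Define $W=W_2\mathbf 1\{\lambda_2\ge\lambda_1\}$, with
$$W_2(z)=2\max_{\alpha\in A}|\kappa|\Big(\frac{36\hat\tau}{\kappa^2+3}\Big)^{1/4}\Big|\frac{\langle z+\hat\tau x^4,x^2\hat v\rangle}3-\frac{(\kappa^2+2)\,\hat\tau\,\langle z,x^5\rangle}{5(\kappa^2+3)}\Big|.\tag{7}$$

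In both models $\lambda$ is positively homogeneous of degree two and $P(\lambda(Z)>0)\ge1/2$. The function $W$ is nonnegative and positively homogeneous of degree $2+\beta$.

**Lemma 4.** *Suppose Assumption 1 holds. For each unit vector $\omega$, as $r\downarrow0$,*
$$\Psi(r\omega)=r^2\lambda(\omega)+r^{2+\beta}W(\omega)+o(r^{2+\beta}).$$
*For small $r$, $|\Psi(r\omega)-r^2\lambda(\omega)|\le Cr^{2+\beta}$ uniformly in $\omega$. If $A\ne\{1/2\}$, then $P(W(Z)>0,\ \lambda(Z)>0)>0$.*

### 3.5 The null rejection probability

Write $Z=R\omega$ with $R=|Z|$, let $f_R$ be the density of $R$, and put $R_c=(c/\lambda(\omega))^{1/2}$. On $(0,\infty)$ the variable $\lambda(Z)$ has the positive continuous density
$$g(c)=E\Big[\frac{R_cf_R(R_c)}{2c};\ \lambda(\omega)>0\Big].$$
Define
$$D(c)=E\Big[\frac{R_c^{1+\beta}f_R(R_c)W(\omega)}{2\lambda(\omega)};\ \lambda(\omega)>0\Big]=g(c)\,E[W(Z)\mid\lambda(Z)=c].\tag{8}$$

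**Theorem 1.** *Suppose Assumption 1 holds. For every $c>0$,*
$$P(LR_T>c)=P(\lambda(Z)>c)+D(c)\,T^{-\beta/2}+o(T^{-\beta/2}),$$
*where $\beta/2=1/4$ in model C and $\beta/2=1/8$ in model F. The coefficient $D(c)$ is finite, and it is strictly positive if and only if $A\ne\{1/2\}$.*

**Common intercept (continued).** By (6), $D(c)$ depends on $A$ only through the factor $\bar\kappa$. For $A=[\alpha_0,1-\alpha_0]$ this factor grows like $\alpha_0^{-1/2}$ as $\alpha_0\downarrow0$. The choice of $A$ is thus invisible in the limit distribution but governs the size error. It also governs the estimated weight.

**Theorem 2.** *Suppose Assumption 1 holds with $A=[\alpha_0,1-\alpha_0]$ and $\alpha_0<1/2$. Let $\hat\alpha_T$ be an ML estimator of $\alpha$ in model C. For every $c>0$, conditionally on $LR_T>c$, $\min(\hat\alpha_T,1-\hat\alpha_T)\to\alpha_0$ in probability.*

**Free intercepts (continued).** For independent observations, (8) can be evaluated in closed form.

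**Corollary 1.** *Suppose Assumption 1 holds with $p=0$. In model F, for every $c>0$,*
$$P(LR_T>c)=e^{-c/2}\Big\{1+K\,\frac{\bar\kappa(\bar\kappa^2+2)}{(\bar\kappa^2+3)^{5/4}}\,c^{5/8}\,T^{-1/8}\Big\}+o(T^{-1/8}),$$
*where*
$$K=\frac{\sqrt{1440}\,\Gamma(9/8)}{10\pi\,24^{5/8}\,\Gamma(13/8)}\approx0.174,$$
*with $\Gamma$ here the gamma function and $\pi$ the usual constant.*

For $A=[0.05,0.95]$ and the 5% critical value of $\chi^2_2$, the two terms amount to about $0.05\,(1+0.99\,T^{-1/8})$. Halving the second term takes a sample 256 times as large.

## 4 Simulation-based critical values

Fix a level $\nu\in(0,1/2)$, and let $c_\nu>0$ be the $1-\nu$ quantile of $\lambda(Z)$. Let $\hat\theta_T$ be the ML estimator under the null. We consider four critical values, each computed without simulation error:

(a) the $1-\nu$ quantile of $\lambda(Z)$, with $\theta^*$ replaced by $\hat\theta_T$;

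(b) in model C with $p\ge1$, the Gaussian multiplier critical value of Meitz and Saikkonen (2017, Section 4.1), which follows Hansen (1996);

(c) the parametric bootstrap critical value, that is, the $1-\nu$ quantile of $LR_T$ in stationary samples generated from $\hat\theta_T$;

(d) the $1-\nu$ quantile of $\Lambda_T(Z)$, with $\theta^*$ replaced by $\hat\theta_T$.

Method (d) requires no repeated estimation of the mixture model.

**Theorem 3.** *Suppose Assumption 1 holds.*

*(i) If $\hat c_T$ is given by (a) or (b), then $P(LR_T>\hat c_T)=\nu+D(c_\nu)T^{-\beta/2}+o(T^{-\beta/2})$.*

*(ii) If $\hat c_T$ is given by (c) or (d), then $P(LR_T>\hat c_T)=\nu+O(T^{-1/2+\epsilon})$ for every $\epsilon>0$.*

Estimating the null parameter thus costs at most $O(T^{-1/2+\epsilon})$, which is much less than the cost of replacing $V$ by its tangent cone. Methods (c) and (d) avoid that replacement.

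## 5 Conclusions

Under Assumption 1, and unless the weight is fixed at $1/2$, the GMAR test with asymptotic critical values is oversized in all sufficiently large samples, however accurately it is computed. The excess decays as $T^{-1/4}$ with a common intercept and as $T^{-1/8}$ with free intercepts. The parametric bootstrap removes these terms.

The results are asymptotic. We have not assessed how well the second-order term approximates the distortion in samples of a few hundred observations, where later terms may be substantial. Nor do we claim that the bootstrap rate is sharp. Weights approaching zero and models with more than two regimes are not covered.

## Appendix

## A Details for the general results

We use two published inequalities.

*Gaussian Poincaré inequality* (Pisier, 1986). For a continuously differentiable function $G$ of a standard normal vector and $k\ge2$,
$$\|G-EG\|_{L^k}\le C_k\big\||\nabla G|\big\|_{L^k},$$
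with $C_k$ independent of the dimension. Since the spectral density of $y_t$ is bounded, this also holds for functions of $(y_{1-p},\dots,y_T)$. Hence, if $\nabla G$ is polynomially bounded,
$$\sum_{t=1}^T\{G(Y_t)-EG(Y_t)\}=O_\prec(T^{1/2}).\tag{A.1}$$

*Normal approximation on convex sets* (Nourdin, Peccati, and Yang, 2022, Theorem 1.2). Let $X=(X_1,\dots,X_d)$ have identity covariance matrix, with $X_i$ in the Wiener chaos of order $k_i$. Put $M_{ij}=k_j^{-1}\langle \mathrm DX_i,\mathrm DX_j\rangle$, where $\mathrm D$ is the Malliavin derivative. Then $EM_{ij}=\mathbf 1\{i=j\}$ and
$$\sup_{B\text{ convex}}|P(X\in B)-P(Z\in B)|\le C_d\Big(\sum_{i,j}\operatorname{Var}M_{ij}\Big)^{1/2}.\tag{A.2}$$

We also record an elementary fact. Any $v$ with $2\langle z,v\rangle-|v|^2\ge0$ satisfies $|v|\le2|z|$. Moving such a $v$ by a distance $\eta$ changes this criterion by at most
$$6|z|\eta+\eta^2.\tag{A.3}$$

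**Proof of Lemma 1.** Integration by parts gives
$$E[e^{s'Y_t}H_Q(Y_t)]=Q(s)\,Ee^{s'Y_t}.$$
Let $s_0$ be the first coordinate of $s$, and set $\bar Q(s)=Q(s-s_0a)$. The variable $(s-s_0a)'Y_t$ depends on $\boldsymbol y_{t-1}$ only, and $a'Y_t$ is independent of $\boldsymbol y_{t-1}$. Comparing Laplace transforms therefore gives $E[H_Q\mid\boldsymbol y_{t-1}]=H_{\bar Q}$. Thus $|Q|=0$ if and only if $Q=\bar Q$, that is, if and only if $Q$ is invariant under translation along $a$.

The polynomial $x$ is not invariant, because $\mathbf 1'a>0$ by stationarity. If $s'Bs\in\mathcal U$ is invariant, then $Ba=0$. For small $t$, the Toeplitz matrices $\Gamma^*+tB$ and $\Gamma^*$ then have the same Yule–Walker solution, which forces $B=0$. So no nonzero element of $\mathcal T$ is invariant. Degrees in the direction $a$ add under multiplication, and (i) follows.

For (ii), the polynomial $u^2+\tau x^4$ tends to infinity along $a$, so it is not invariant.

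In (iii), the upper bound follows from (3). For the lower bound, orthogonality of the blocks gives $|\pi+q|^2=|\pi|^2+|q|^2$. By (i), $|\pi|\ge\|\pi\|/C$ and $|q|\ge|\delta xu|\ge|\delta|\|u\|/C$.

If $\|u\|\ge\delta^2$, the bracket in (3) is $u^2/2+O(|\delta|\|u\|)$. If $\|u\|\le\delta^2$, it is $-(\kappa^2+3)\delta^4x^4/36+O(|\delta|\|u\|)$. In either case,
$$|q|\ge\max(\|u\|^2,\delta^4)/C-C|\delta|\|u\|.$$
Combining the bounds proves (iii). ∎

**Proof of Lemma 2.** *Step 1: the density ratio.* Put $\zeta=(\pi,\delta,u)$, so that $\|\zeta\|\le C\rho^{1/4}$. Let $\Delta_t=f_t/f_t^*-1$, where $f_t^*$ is the true conditional density.

A monomial of degree $i$ in $\delta$ and degree $j$ in $u$ is $O(\rho^{(i+2j)/4})$. In $\psi(w)$ it multiplies a polynomial of degree $i+2j$ in $s$. Together with (3), this shows that all monomials in the series $\pi+\psi(w)-\delta^2x^2/2$ are $O(\rho)$, and that those outside $\pi+q$ are $O(\rho^2)$.

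Divide the numerator of (1) by $\mathsf n(Y_t;\theta^*)$. By comparison of Laplace transforms, its Taylor series in $\zeta$ is obtained by applying $Q\mapsto H_Q$ to the series of $\exp\{\pi+\psi(w)-\delta^2x^2/2\}$. It therefore equals $1+H_{\pi+q}$ plus terms whose monomials are $O(\rho^2)$. The denominator of (1), divided by $\mathsf n_p(\boldsymbol y_{t-1};\theta^*)$, is the conditional expectation of the same function.

Expanding the ratio to order eleven now gives
$$\Delta_t=h_{\pi+q}(Y_t)+\sum_jm_j(\zeta)G_j(Y_t;\alpha)+O\big(\rho^3(1+|Y_t|^2)^{12}\big).\tag{A.4}$$
The sum is finite, each $m_j$ is an $O(\rho^2)$ monomial, and each $G_j$ is a polynomial in $Y_t$ with coefficients bounded in $\alpha$.

The remainder bound holds for small $\zeta$ with $\|\zeta\|(1+|Y_t|^2)\le1$. Indeed, each normalized Gaussian density is the exponential of a quadratic in $Y_t$ whose coefficients are smooth in $\zeta$ and vanish at $\zeta=0$. In the stated region these exponentials are bounded away from zero and infinity, and their derivatives of order $k$ are $O((1+|Y_t|^2)^k)$.

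Differentiating $\int f_t\,dy_t=1$ shows that every Taylor coefficient of $\Delta_t$ has conditional mean zero. Hence so does every $G_j$.

*Step 2: proof of (5).* Outside an event of probability $O(T^{-k})$ for every $k$, we have $\max_t|Y_t|\le\log T$. Then (A.4) applies whenever $\rho\le T^{-1/8}$ and $T$ is large, and $\max_t|\Delta_t|=O_\prec(\rho)$. Applying (A.1) to finitely many fixed polynomials gives, uniformly,
$$\sum_t\Delta_t=T^{1/2}\{\langle S_T,\pi\rangle+\langle Z_T,q\rangle\}+O_\prec(T^{1/2}\rho^2+T\rho^3),$$
$$\sum_t\Delta_t^2=T|\pi+q|^2+O_\prec(T^{1/2}\rho^2+T\rho^3).$$
Since $\log(1+\Delta)=\Delta-\Delta^2/2+O(|\Delta|^3)$, (5) follows.

*Step 3: localization.* Consider the Kullback–Leibler divergence
$$\mathcal K=E[\Delta_t-\log(1+\Delta_t)],$$
whose integrand is nonnegative. For small $\rho$, restrict the expectation to $|Y_t|\le1$. Equation (A.4), equivalence of norms on polynomials of bounded degree, and Lemma 1(iii) give $\mathcal K\ge\rho^2/C$.

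If $\mathcal K=0$, then for almost every $\boldsymbol y_{t-1}$ a normal mixture with two positive weights equals the true conditional normal density. Identifiability of normal mixtures forces $\theta_1=\theta_2=\theta^*$. By continuity and compactness, $\mathcal K\ge\rho^2/C$ holds on all of $A\times\Theta^2$.

The first derivatives of $\log f_t$, in the parameters and in $Y_t$, are $O(1+|Y_t|^2)$. Apply (A.1) on a grid of mesh $1/T$, take a union bound, and interpolate between grid points. This gives
$$\sup|L_T-L_T^0(\theta^*)+T\mathcal K|=O_\prec(T^{1/2}).$$
Any ML estimator has $L_T\ge L_T^0(\theta^*)$, and hence $\rho=O_\prec(T^{-1/4})$. We may therefore apply (5), which yields
$$T\rho^2/C\le O_\prec(T^{1/2}\rho+T^{1/2}\rho^2+T\rho^3).$$
The last two terms can be absorbed on the left, so $\rho=O_\prec(T^{-1/2})$.

*Step 4: maximization.* By Lemma 1(iii), maximizers of the quadratic part of (5) also have $\rho=O_\prec(T^{-1/2})$. They are admissible because $\theta^*$ is interior. At both kinds of maximizers, the remainder in (5) is $O_\prec(T^{-1/2})$.

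In model C, replacing $\delta(u,\kappa,\theta^*+\pi)$ by $\delta(u,\kappa,\theta^*)$ changes $q$ by $O(\|\pi\|\|u\|^2)=O(\rho^2)$; see (B.1). This change is absorbed in the remainder. Thus in both models the maximizations over $\pi$ and $q$ separate.

By Lemma 1(i), $J$ maps $\mathcal T$ onto the first two blocks. The maximum of (5) is therefore $|S_T|^2+\Lambda_T(Z_T)+O_\prec(T^{-1/2})$. Under the null $q=0$, and the maximum is $|S_T|^2+O_\prec(T^{-1/2})$. Subtraction completes the proof.

All constants above come from compactness or continuity, so they are locally uniform in the true value. ∎

**Proof of Lemma 3.** Convexity and $\Lambda_T(0)=0$ give $\Lambda_T(bz)\ge b\Lambda_T(z)$ for $b\ge1$. Take $b=1+\eta/c$. Then $\Lambda_T(Z)>c$ implies $\Lambda_T(bZ)>c+\eta$. The total variation distance between $Z$ and $bZ$ is at most $C(b-1)$, so
$$F_T(c+\eta)-F_T(c)\le C\eta/c.$$

Each component of $Z_T$ has the form $T^{-1/2}\sum_te_i(Y_t)$ and belongs to a single Wiener chaos. The covariance matrix of $Z_T$ is $I_d$. In (A.2),
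$$M_{ij}=\frac1{k_jT}\sum_{t,t'}\nabla e_i(Y_t)'\operatorname{Cov}(Y_t,Y_{t'})\nabla e_j(Y_{t'}).$$
The autocovariances decay geometrically, so the derivative of $M_{ij}$ with respect to any single observation has $L^2$ norm $O(T^{-1})$. The Poincaré inequality gives $\operatorname{Var}M_{ij}=O(T^{-1})$.

The set $\{z:\Lambda_T(z)\le c\}$ is convex. Hence (A.2) gives
$$P(\Lambda_T(Z_T)\le c)=F_T(c)+O(T^{-1/2}),$$
uniformly in $c$. Lemma 2 and the Lipschitz bound finish the proof. ∎

Lemma 4 is proved in Appendices B and C.

**Proof of Theorem 1.** By Lemma 3, it suffices to expand $P(\Lambda_T(Z)>c)$. Put $\eta=T^{-\beta/2}$ and condition on $\omega$, which is independent of $R$.

Suppose $\lambda(\omega)>0$. By Lemma 4, uniformly for bounded $R$,
$$\Lambda_T(R\omega)=R^2\lambda(\omega)+\eta R^{2+\beta}W(\omega)+o(\eta).$$
The left side is convex and nonnegative in $R$ and vanishes at zero. For large $T$ it thus crosses $c$ exactly once, at
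$$R_c-\eta\,\frac{R_c^{1+\beta}W(\omega)}{2\lambda(\omega)}+o(\eta).$$
Consequently,
$$\eta^{-1}\{P(\Lambda_T(Z)>c\mid\omega)-P(\lambda(Z)>c\mid\omega)\}\tag{A.5}$$
converges to the integrand in (8).

To integrate over $\omega$, note first that $P(R>\log T)=o(\eta)$. Suppose $R\le\log T$ and exactly one of the two events in (A.5) occurs. The uniform bound of Lemma 4 then gives, for large $T$,
$$|R^2\lambda(\omega)-c|\le C\eta R^{2+\beta}\le c/2.$$
This is impossible if $\lambda(\omega)=0$, so (A.5) tends to zero in that case. Otherwise it forces $R\in[R_c/2,2R_c]$ and $|R-R_c|\le C\eta R_c^{3+\beta}$. Since
$$\sup_{b>0}\,b^{3+\beta}\max_{[b/2,2b]}f_R<\infty,$$
(A.5) is bounded uniformly in $\omega$ and large $T$. Dominated convergence gives the expansion and the finiteness of $D(c)$.

If $A\ne\{1/2\}$, then $D(c)>0$ by the last assertion of Lemma 4 and homogeneity. If $A=\{1/2\}$, then $W=0$. ∎

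**Proof of Theorem 3.** Indicate the true value by a subscript. Points of $V_\theta$ and $V_{\theta'}$ with the same labels, $(\delta,u,\alpha)$ in model F or $(u,\alpha)$ in model C, differ by $O(\|\theta-\theta'\|\rho_0)$. This follows from the smoothness of $J$ and, in model C, from (B.1). By Lemma 1(iii) and (A.3),
$$|\Psi_\theta(z)-\Psi_{\theta'}(z)|\le C\|\theta-\theta'\||z|^2.\tag{A.6}$$
The same bound holds for $\Lambda_T$ by scaling and for $\lambda$ by passing to the limit. Also, $\hat\theta_T-\theta^*=O_\prec(T^{-1/2})$ by Lemma 2.

(i) In method (a), (A.6) shows that the estimated and true limit functions differ by $O_\prec(T^{-1/2})|z|^2$.

For method (b), the limit of Meitz and Saikkonen (2017, Section 3.5.2) can be written as
$$\sup_v\frac{(v'\Sigma^{1/2}N)_+^2}{v'\Sigma v}.$$
Here $N$ is standard normal, $v$ ranges over the nonzero points of a fixed cone, and $\Sigma$ is the covariance matrix of their efficient score, which is positive definite by their Appendix F.3. This variable has the law of $\lambda(Z)$, since both are limits of $LR_T$.

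The multiplier method replaces $\Sigma$ by a sample analogue $\hat\Sigma$. Their scores are polynomials in $Y_t$ with coefficients smooth in $\theta$, so (A.1) gives $\hat\Sigma-\Sigma=O_\prec(T^{-1/2})$. The displayed function therefore changes by $O_\prec(T^{-1/2})|N|^2$.

In both methods the Gaussian vector may be truncated at norm $\log T$. Since $g$ is positive and continuous at $c_\nu$, we get $\hat c_T-c_\nu=O_\prec(T^{-1/2})$. Lemma 3 then gives
$$P(LR_T>\hat c_T)=P(LR_T>c_\nu)+O(T^{-1/2+\epsilon}),$$
and Theorem 1 applies.

(ii) Put $c_0=c_\nu/2$ and $\eta_T=T^{-1/2+\epsilon}$, where we may assume $\epsilon<1/2$. By (A.6), the same truncation, and the Lipschitz property,
$$\sup_{c\ge c_0}|F_{T,\hat\theta_T}(c)-F_{T,\theta^*}(c)|=O_\prec(T^{-1/2}).$$
Lemma 3 is locally uniform in the true value. Hence, with probability $1-O(T^{-1})$, the distribution function used in (c) or (d) is within $\eta_T$ of $F_{T,\theta^*}$ on $[c_0,\infty)$.

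The function $F_{T,\theta^*}$ is continuous there, and its limit at $c_0$ is less than $1-\nu$. For large $T$ we can thus choose nonrandom $c_T^\pm>c_0$ with
$$F_{T,\theta^*}(c_T^\pm)=1-\nu\pm2\eta_T.$$
With probability $1-O(T^{-1})$ we have $c_T^-\le\hat c_T\le c_T^+$. Applying Lemma 3 at $c_T^\pm$ gives $P(LR_T>\hat c_T)=\nu+O(\eta_T)$. ∎

## B Details for the common intercept example

**The intercept restriction.** Dividing $\phi_0(\theta_1)-\phi_0(\theta_2)=0$ by $\xi_1-\xi_2$ gives
$$\int_0^1\phi_0'\big(\theta_2+t(\theta_1-\theta_2)\big)[w]\,dt=0,$$
where $\phi_0'(\theta)[w]$ is the derivative in direction $w$. At $(\pi,\delta,u)=0$, the derivative of the left side in $\delta$ is $\phi_0'(\theta^*)[x]=\mathbf 1'a>0$.

The implicit function theorem gives a smooth solution $\delta(u,\kappa,\theta^*+\pi)$ that vanishes at $u=0$, on a neighborhood that can be chosen uniformly in $\alpha\in A$. In particular, $\delta=O(\|u\|)$ and $\rho_0$ is of exact order $\|u\|^2$. Since $\partial q/\partial\delta=O(\|u\|+|\delta|^3)$, changing the last argument of $\delta$ from $\theta$ to $\theta'$ changes $q$ by
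$$O(\|\theta-\theta'\|\|u\|^2).\tag{B.1}$$

At $\pi=0$, the midpoint of $\theta_1$ and $\theta_2$ is $\theta^*+\kappa w/2-\delta^2x^2/2$. With derivatives evaluated at $\theta^*$, the restriction becomes
$$\phi_0'[\delta x+u]+\kappa\Big\{\tfrac12\phi_0''[\delta x+u,\delta x+u]-\tfrac16\delta^2\phi_0'[x^2]\Big\}=O(\|u\|^3).$$
This proves (4). Here $l_1(u)=-\phi_0'[u]/\mathbf 1'a$, and $l_2(u)$ is the expression in braces at $\delta=l_1(u)$, divided by $-\mathbf 1'a$.

**Proof of Lemma 4 for model C.** We use the following fact. If $G_0,G_1$ are continuous on a compact set, then as $\eta\downarrow0$,
$$\max(G_0+\eta G_1)=\max G_0+\eta\max_{\arg\max G_0}G_1+o(\eta),\tag{B.2}$$
because the perturbed maximizers accumulate in $\arg\max G_0$. Also, the two maxima differ by at most $\eta\max|G_1|$.

The terms of $q$ of total degree three in $(\delta,u)$ are $\kappa(\delta^2x^2u/3+\delta xu^2/2+u^3/6)$. Inserting (4) gives
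$$q=q_2(u)+\kappa q_3(u)+O(\|u\|^4).$$
Maximizers in $\Psi(r\omega)$ have $\|u\|\le Cr^{1/2}$. After rescaling $u$ by $r^{1/2}$, uniformly in $\omega$,
$$\frac{\Psi(r\omega)}{r^2}=\max_{\|u\|\le C,\ \alpha\in A}\Big\{2\langle\omega,q_2(u)\rangle-|q_2(u)|^2+2r^{1/2}\kappa\langle\omega-q_2(u),q_3(u)\rangle\Big\}+O(r).\tag{B.3}$$
The function $q_2$ is even and $q_3$ is odd. Applying (B.2) therefore gives the expansion with $W$ as in (6), together with the uniform bound.

The value $\lambda(Z)$ and its maximizers depend only on the blocks of degrees three and four. If $\lambda(Z)>0$, any maximizer $\hat u$ is nonzero. The degree-six block of $Jq_3(\hat u)$ is then $J\hat u^3/6$, which is nonzero by Lemma 1(i). Given the blocks of degrees three and four, the inner product in (6) is thus a nondegenerate normal variable. Hence, when $\bar\kappa>0$, we have $W(Z)>0$ almost surely on $\{\lambda(Z)>0\}$. ∎

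**Proof of Theorem 2.** The convex function $\lambda$ is differentiable almost everywhere. At a point of differentiability, $2Jq_2(\hat u)$ equals the gradient for every maximizer $\hat u$. Two maximizers $\hat u,\tilde u$ thus satisfy $|(\hat u-\tilde u)(\hat u+\tilde u)|=0$, so $\tilde u=\pm\hat u$ by Lemma 1(i).

Let $z\neq0$ be such a point, and let $z_T\to z$. The maximizers of the perturbed and unperturbed criteria in (B.3), rescaled to $z_T$, approach $\{\pm\hat u\}$. Evaluating each criterion at the maximizer of the other gives
$$T^{1/4}\{\Lambda_T(z_T)-\lambda(z_T)\}\to W(z).$$

Let $A'=[\alpha_1,1-\alpha_1]$ with $\alpha_0<\alpha_1<1/2$. Denote its statistic by $LR_T'$ and its maximal skewness by $\bar\kappa'<\bar\kappa$. Lemma 2, the convergence of $Z_T$ to $Z$ in distribution, and the extended continuous mapping theorem give
$$\big(LR_T,\ T^{1/4}(LR_T-LR_T')\big)\overset d\to\big(\lambda(Z),\ (1-\bar\kappa'/\bar\kappa)W(Z)\big).$$
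The second limit is almost surely positive when the first is. If $\hat\alpha_T\in A'$, then $LR_T=LR_T'$. By the portmanteau theorem, $P(LR_T>c,\ \hat\alpha_T\in A')\to0$. Since $P(LR_T>c)$ has a positive limit, the result follows. ∎

## C Details for the free intercepts example

**Proof of Lemma 4 for model F.** Introduce the cone
$$V_1=\{J(\delta xu+u^2/2):\delta\in\mathbb R,\ u\in\mathcal U\}.$$
Let $V_2$ be the image under $J$ of the polynomials
$$xv-\tau x^4+\kappa\delta\Big\{\frac{x^2v}3-\frac{(\kappa^2+2)\tau x^5}{5(\kappa^2+3)}\Big\},\qquad \delta=\pm\Big(\frac{36\tau}{\kappa^2+3}\Big)^{1/4},\tag{C.1}$$
where $\alpha\in A$, and $v\in\mathcal U$ and $\tau\ge0$ are small. With $v=\delta u$, (C.1) is the explicit part of (3) without $u^2/2$. Its image under $J$ has norm of exact order $\|v\|+\tau$.

We claim that every point of $V$ of norm at most $2r$ is within $O(r^{4/3})$ of $V_1\cup V_2$, and conversely.

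Such a point of $V$ has $\rho_0\le Cr$, so the remainder in (3) is $O(r^{3/2})$. There are two cases.

- If $\|u\|\ge\delta^2$, then $|\delta|^3\le|\delta|\|u\|\le Cr$. The $\delta^2u$, $\delta^4$, and $\delta^5$ terms are $O(r^{4/3})$, so the point is close to $V_1$.
- If $\|u\|\le\delta^2$, then $\|u\|^{3/2}\le|\delta|\|u\|\le Cr$. Thus $u^2=O(r^{4/3})$, and the point is close to $V_2$.

For the converse, take first a nonzero point of $V_1$ of norm at most $2r$. It has $|\delta|\|u\|+\|u\|^2\le Cr$. If $\|u\|<r^{2/3}$, rescale $u$ to norm $r^{2/3}$ while keeping $\delta u$ fixed. This moves the point by $O(r^{4/3})$. Now $|\delta|\le Cr^{1/3}$, and $Jq(\delta,u,\kappa)$ is within $O(r^{4/3})$ of the point.

Next take a point of $V_2$ of norm at most $2r$. It has $\|v\|+\delta^4\le Cr$. If $|\delta|<r^{1/3}$, replace $\delta$ by $r^{1/3}$ and adjust $\tau$ accordingly. This moves the point by $O(r^{4/3})$. Setting $u=v/\delta$ gives $\|u\|\le Cr^{2/3}$, and again $Jq(\delta,u,\kappa)$ is within $O(r^{4/3})$. The claim is proved.

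Let $\Psi_2$ be defined like $\Psi$, with $V_2$ in place of $V$. The corresponding supremum over $V_1$ is $\lambda_1$, as is seen by maximizing over $\delta$ and the length of $u$. By the claim and (A.3), uniformly in $\omega$,
$$\Psi(r\omega)=\max\{r^2\lambda_1(\omega),\Psi_2(r\omega)\}+O(r^{7/3}).\tag{C.2}$$

In $\Psi_2(r\omega)$, rescale $(v,\tau)$ by $r$. The new variables may be confined to a fixed compact set, and the last term of (C.1) acquires a factor $r^{1/4}$. Up to $O(r^{1/2})$, the quantity $r^{-2}\Psi_2(r\omega)$ is then the maximum of
$$2\langle\omega,xv-\tau x^4\rangle-|xv-\tau x^4|^2+2r^{1/4}\kappa\delta\Big\langle\omega-xv+\tau x^4,\ \frac{x^2v}3-\frac{(\kappa^2+2)\tau x^5}{5(\kappa^2+3)}\Big\rangle.$$
The unperturbed criterion has maximum $\lambda_2(\omega)$. It is attained only at $(\hat v,\hat\tau)$, with $\alpha$ and the sign of $\delta$ unrestricted. By (B.2) and orthogonality of different degrees,
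$$r^{-2}\Psi_2(r\omega)=\lambda_2(\omega)+r^{1/4}W_2(\omega)+o(r^{1/4}),$$
and the difference from $\lambda_2(\omega)$ is uniformly $O(r^{1/4})$. Since $7/3>9/4$ and $W_2\ge0$, (C.2) gives the required expansion, including when $\lambda_1=\lambda_2$.

It remains to prove positivity. At $z=-Jx^4$ we have $\hat\tau=1$ and $\lambda_2=|x^4|^2$. At the same point,
$$\lambda_1=\max_{u\neq0}\frac{\langle-x^4,u^2\rangle_+^2}{|u^2|^2}<|x^4|^2,$$
because equality in the Cauchy–Schwarz inequality would contradict Lemma 1(ii). By continuity, the event $\{\lambda_2(Z)>\lambda_1(Z),\ \hat\tau>0\}$ has positive probability.

This event depends only on the blocks of degrees three and four. The variable $\langle Z,x^5\rangle$ is independent of these blocks and is nondegenerate by Lemma 1(i). If $\bar\kappa>0$, (7) is therefore positive almost surely on the event. ∎

**Proof of Corollary 1.** For $p=0$, each block has one coordinate $z_k$, and $\langle z,x^k\rangle=\sigma^{-k}\sqrt{k!}\,z_k$. Thus
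$$\lambda_1=z_3^2+(z_4)_+^2,\qquad\lambda_2=z_3^2+(z_4)_-^2,$$
so $\lambda(Z)\sim\chi^2_2$ and $g(c)=e^{-c/2}/2$.

We have $\lambda_2\ge\lambda_1$ exactly when $z_4\le0$. In that case $\hat\tau=\sigma^4|z_4|/\sqrt{24}$. Moreover $\langle z+\hat\tau x^4,x^2\hat v\rangle=0$, because $x^2\hat v$ is a multiple of $x^4$. The function $\kappa(\kappa^2+2)(\kappa^2+3)^{-5/4}$ is increasing for $\kappa\ge0$, so (7) gives
$$W(z)=\frac25\,\sqrt{720}\;24^{-5/8}\,\frac{\bar\kappa(\bar\kappa^2+2)}{(\bar\kappa^2+3)^{5/4}}\,(z_4)_-^{5/4}\,|z_5|.$$
Finally, with $\pi$ the usual constant, $E|Z_5|=\sqrt{2/\pi}$ and
$$E\big[(Z_4)_-^{5/4}\mid Z_3^2+Z_4^2=c\big]=\frac{c^{5/8}\,\Gamma(9/8)}{2\sqrt\pi\,\Gamma(13/8)}.$$
Substitution in (8) gives the result. ∎
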